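\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Laplacian Smoothing Lets a Wide Two-Layer Network Find\\
Gaussian Multi-Index Features from $\widetilde O(d^{k/2})$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian smoothing multiplies a stochastic gradient by a fixed circulant matrix that knows nothing about the data. We prove that it can change the exponent in the sample complexity of stochastic gradient descent. The inputs are standard Gaussian in $\R^d$. The label depends on a fixed number of hidden directions and has a nonzero Hermite tensor of order $k\ge3$. The network has two layers, neurons that are harmonic polynomials of degree $k$, independent Gaussian initial weights, and a sufficiently large polynomial width $m$. The first-layer gradient is smoothed along the neuron index with parameter $\sigma=m^2$. Then $O(d^{k/2}\log^4d)$ samples, used one at a time except in a final long minibatch step, align the first layer with the hidden subspace. With $O(1/\varepsilon)$ minibatches of size $d^{k/2+\varepsilon}$ and a large constant step size, the neurons recover the whole span of the tensor, and refitting the output layer recovers the degree $k$ part of the label. Both results cover the square, logistic and linear losses. In contrast, for the parity of $k$ hidden signs under the linear loss, no neuron of an unsmoothed network aligns within $d^{k-1}/\log^{4k}d$ samples, whatever the rotation-invariant activation, step sizes, batch sizes and polynomial width.
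\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) can learn a feature only if the drift toward it overcomes the gradient noise. In high dimension this is a severe constraint. A randomly initialized neuron has overlap about $d^{-1/2}$ with a hidden direction. If the label first correlates with that direction at polynomial degree $k$, online SGD spends about $d^{k-1}$ samples leaving its starting point \cite{BGJ}. Purpose-built spectral estimators need only about $d^{k/2}$ \cite{DPLB,DLB}.
\medskip

Osher, Wang, Yin, Luo, Barekat, Pham and Lin \cite{LSGD} proposed an inexpensive remedy for gradient noise. Their Laplacian smoothing SGD (LSSGD) averages each entry of the gradient with the entries stored near it. They bounded the resulting variance, and observed larger usable step sizes and better test accuracy. But a linear filter acts on the signal as well as on the noise, and the order in which neurons are stored is arbitrary. A smaller variance therefore need not mean that anything is learned sooner. This leaves a basic question: {\bf Can smoothing along an arbitrary index let a network learn from polynomially fewer samples than SGD needs at any step size?}
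\medskip

We show that it can, with no assumption that the target is smooth in its coordinates. When neighboring neurons share their updates, their random initial weights are averaged out. The output layer then stores a contraction of the empirical Hermite tensor, and the two layers together run a power iteration on an unfolding of that tensor.

\subsection{Our contribution}

We study Gaussian inputs and labels with a nonzero Hermite tensor $T$ of order $k\ge3$, whose span $V$ has fixed dimension. The network has harmonic neurons of degree $k$ and width $m\ge d^{C}$, and only its first layer is smoothed. Our results are as follows.
\begin{itemize}
\item For $\sigma\ge m^2/d^2$, after $O(d^{k/2}\log^4d)$ single-sample steps, the displacement of the first layer lies asymptotically in $V$. After one further long minibatch step, so does the first layer itself (Theorem~\ref{thm:online}).
\item For $\sigma=m^2$, after $O(1/\varepsilon)$ steps with batch size $d^{k/2+\varepsilon}$ and a large constant step size, the neurons span all of $V$. Refitting the output layer then gives the degree $k$ Hermite component of the label, with vanishing error (Theorem~\ref{thm:span}).
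\item For $\sigma=0$, the linear loss and parity-type labels, every neuron keeps overlap at most $d^{-1/2}\log d$ throughout the first $d^{k-1}/\log^{4k}d$ samples. This holds for every rotation-invariant activation, all step sizes and batch sizes, and every polynomial width (Theorem~\ref{thm:lower}).
\end{itemize}
For the parity of $k$ hidden signs, the first and third results apply to the same network, loss and initialization. There, smoothing lowers the sample exponent from at least $k-1$ to at most $k/2$. The gain is in samples. The width is a large polynomial, and we claim no gain in running time.

\subsection{Related work}

Three lines of work meet here: gradient smoothing, landscape smoothing and tensor unfolding.
\medskip

Laplacian smoothing has been applied to private learning \cite{DPLS} and to saddle point avoidance \cite{KOW}. Its variance estimates in \cite{LSGD} give a reduction by a factor depending on $\sigma$. We know of no earlier result in which it changes a sample exponent.
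\medskip

Smoothing the loss in weight space was studied through partial differential equations in \cite{Deep}, and for tensor PCA in \cite{ADGM}. Biroli, Cammarota and Ricci-Tersenghi \cite{BCR} obtained this effect by averaging the gradients of many replicas, which is the idea closest to our averaging step. Damian, Nichani, Ge and Lee \cite{DNGL} proved that online SGD on an explicitly smoothed loss learns single-index models from $\widetilde O(d^{k/2})$ samples. Chen, Wu, Lu, Yang and Wang \cite{Chen} reached that rate with a gradient-based procedure for two-layer networks, again for a single index. Joshi, Koubbi, Misiakiewicz and Srebro \cite{JKMS} analyzed harmonic neurons and related landscape smoothing to partial traces of $T$. With several hidden directions all partial traces can vanish, as they do for parities. Theorem~\ref{thm:lower} shows that the smoothed loss of \cite{DNGL} then still needs about $d^{k-1}$ samples.
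\medskip

For multi-index models, the analyses of gradient training in \cite{ABM,Giant} use about $d^{k-1}$ or $d^k$ samples for a component that first appears at degree $k$. Damian, Lee and Bruna \cite{DLB} attain $d^{k/2}$ with a spectral U-statistic and give a matching low-degree lower bound. Their method is related to tensor unfolding \cite{RM,BHH}, and the matrix products in our proofs are estimators of this known kind. Our contribution is to prove that LSSGD computes them and that unsmoothed neurons do not align. To our knowledge, gradient training of a network was not previously shown to reach the exponent $k/2$ for an arbitrary tensor $T$. We also borrow the device of a long feature-learning step followed by an output refit \cite{DLS,Giant}. The linear recursion below is a two-sided version of Oja's rule \cite{Oja}.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_\op$ for the operator norm. An \emph{array} $v=[v_j]$ assigns a vector to each neuron $j\in\{1,\dots,m\}$, with $v_{m+1}=v_1$. For arrays we put
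\[
\ip{v}{v'}=\frac1m\sum_j\ip{v_j}{v'_j},\qquad |v|^2=\ip vv,\qquad
\BV(v)=\max_j\|v_j\|+\sum_j\|v_{j+1}-v_j\|.
\]
Matrices of size $m\times m$ act on the index $j$. Other linear maps act on each $v_j$ separately, so the two kinds commute. Constants $c,C>0$ may change from line to line and do not depend on $d$, $m$ or $\sigma$. All limits are as $d\to\infty$, and ``w.h.p.'' means with probability tending to one. The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability.

\subsection{Organization}

Section~\ref{sec:alg} describes the model and the algorithm. Section~\ref{sec:avg} reduces LSSGD to a linear recursion, and Section~\ref{sec:var} bounds the variance of that recursion. The main theorems are in Section~\ref{sec:main}, and their scope is discussed in Section~\ref{sec:disc}. The longer proofs are collected in Section~\ref{sec:app}.

\section{Laplacian Smoothing Across Neurons}\label{sec:alg}

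Let $x\sim N(0,I_d)$ and $z=U^\top x\in\R^p$, where the unknown matrix $U$ has orthonormal columns. The conditional law of the label $y$ given $x$ depends only on $z$, and the law of $(z,y)$ does not depend on $d$. We use a loss $\ell(f,y)$ whose derivative $\partial_f\ell$ is $1$-Lipschitz in $f$, and put $\tilde y=-\partial_f\ell(0,y)$. The square loss $\frac12(f-y)^2$ and the linear loss $-yf$ have $\tilde y=y$. The logistic loss with $y=\pm1$ has $\tilde y=y/2$. Let $\He_k(x)$ be the Hermite tensor with leading term $x^{\otimes k}$.

\begin{assumption}\label{ass}
The integer $k\ge3$ is fixed, $\E\tilde y^4<\infty$, and $T=\E[\tilde y\,\He_k(x)]\ne0$.
\end{assumption}

Let $V$ be the smallest subspace with $T\in V^{\otimes k}$, which is the column space of the $d\times d^{k-1}$ unfolding of $T$. It lies in the range of $U$. Put $r=\dim V$, and let $\pi_V$ and $\pi_\perp$ project onto $V$ and $V^\perp$. For example, the parity $y=\mathrm{sign}(z_1\cdots z_k)$ with $p=k$ satisfies Assumption~\ref{ass} for these three losses, and $V$ is the range of $U$.

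\subsection{The network and the algorithm}

Let $\cH_q$ be the space of traceless symmetric tensors of order $q$, and let $\Pi$ be the orthogonal projection onto it. For $Z\in\cH_k$ define the harmonic polynomial $\phi_Z$, the neuron $h$ and the network $f$ by
\[
\phi_Z(w)=\frac{\ip{Z}{w^{\otimes k}}}{k\sqrt{(k-1)!}},\qquad
H(x)=\Pi x^{\otimes k},\qquad h(w,x)=\phi_{H(x)}(w),\qquad
f(x)=\frac1m\sum_{j=1}^m a_jh(w_j,x).
\]
Thus $h$ is $\|w\|^k\|x\|^k$ times a Gegenbauer polynomial in the cosine between $w$ and $x$. For $k=3$ it is a multiple of $\ip wx^3-\frac{3}{d+2}\|w\|^2\|x\|^2\ip wx$.

Let $W$ be the matrix with rows $w_j$. With $(D_+v)_j=v_{j+1}-v_j$, the smoothing matrix of \cite{LSGD} is
\[
P=A_\sigma^{-1},\qquad A_\sigma=I+\sigma D_+^\top D_+ .
\]
Its eigenvalues are $p_q=(1+4\sigma\sin^2(\pi q/m))^{-1}$ for $0\le q<m$, and it fixes constant arrays.

\begin{algorithm}[h]
\caption{LSSGD across neurons}\label{alg}
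\begin{algorithmic}
\State \textbf{Input:} width $m$, parameter $\sigma\ge0$, step sizes $\eta_t>0$, batch sizes $B_t$.
\State Draw $w_j^0=\xi_j\sim N(0,I_d)$ and $a_j^0\sim N(0,1)$, all independently.
\For{$t=0,1,2,\dots$}
\State Let $\mathcal L_t$ be the average loss on $B_t$ fresh samples.
\State $a^{t+1}=a^t-\eta_t\,m^{3/4}\,\nabla_a\mathcal L_t(a^t,W^t)$.
\State $W^{t+1}=W^t-\eta_t\,m^{5/4}\,A_\sigma^{-1}\nabla_W\mathcal L_t(a^t,W^t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
In \cite{LSGD} a layer is flattened before it is smoothed. Here each column of $\nabla_W\mathcal L_t$ is smoothed on its own cycle, and the output layer is not smoothed. The algorithm keeps no state besides the weights. For $\sigma=0$ it is ordinary SGD with one learning rate per layer.
\end{remark}

\section{The Averaging Effect of Smoothing}\label{sec:avg}

In this section $\sigma\ge m^2/d^2$, $d$ is large, and all exponents $C$ depend only on $k$.

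\subsection{Sobolev estimates}

We use the discrete Sobolev norm $\|v\|_\sigma^2=\ip{v}{A_\sigma v}=|v|^2+\sigma|D_+v|^2$ of \cite{LSGD}. The next estimate says that a smoothed array is small whenever the partial sums of the original array cancel.

\begin{proposition}\label{prop:sob}
For all arrays $v$ and $g$,
\[
\BV(v)\le3d\|v\|_\sigma,\qquad
\|Pg\|_\sigma\le\min\Big\{|g|,\ \frac{3d}{m}\max_j\Big\|\sum_{i\le j}g_i\Big\|\Big\}.
\]
\end{proposition}

\begin{proof}
We have $\sum_j\|v_{j+1}-v_j\|\le m|D_+v|\le d\|v\|_\sigma$, and $\max_j\|v_j\|$ is at most this sum plus $|v|$. This gives the first bound. For $v=Pg$ we have $\|v\|_\sigma^2=\ip vg$. This is at most $|v||g|$. By summation by parts, it is also at most $m^{-1}\BV(v)\max_j\|\sum_{i\le j}g_i\|$.
\end{proof}

Let $\cE$ be the event that, for every monomial $\xi^\beta$ of degree at most $2k$ and every $j\le m$,
\[
\Big|\sum_{i\le j}(\xi_i^\beta-\E\xi^\beta)\Big|\le d^{2k}\sqrt m,\qquad
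\Big|\sum_{i\le j}a_i^0\xi_i^\beta\Big|\le d^{2k}\sqrt m .
\]
There are at most $(d+1)^{2k}$ monomials, so $\cE$ holds w.h.p.\ by Kolmogorov's maximal inequality.

\begin{lemma}\label{lem:avg}
On $\cE$ the following holds simultaneously for every vector-valued polynomial $F(\xi,\theta)$ on $\R^d\times\R^{2d}$ of degree at most $2k$ with coefficients of norm at most one, every array $\theta$ with $\BV(\theta)\le2$, and every $j$:
\begin{gather*}
\Big\|\sum_{i\le j}\big(F(\xi_i,\theta_i)-\E_\xi F(\xi,\theta_i)\big)\Big\|
+\Big\|\sum_{i\le j}a_i^0F(\xi_i,0)\Big\|\le d^C\sqrt m,\\
\Big\|\sum_{i\le j}a_i^0\big(F(\xi_i,\theta_i)-F(\xi_i,0)\big)\Big\|\le d^C\,\BV(\theta)\sqrt m .
\end{gather*}
\end{lemma}

\begin{proof}
Write $F=\sum_\beta F_\beta(\theta)\xi^\beta$. On the ball $\|\theta\|\le2$, each $F_\beta$ is bounded and Lipschitz with constant $d^C$. Hence $\BV[F_\beta(\theta_i)]\le d^C$ and $\BV[F_\beta(\theta_i)-F_\beta(0)]\le d^C\BV(\theta)$. Sum by parts for each $\beta$.
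\end{proof}

Since the lemma is deterministic on $\cE$, both $F$ and $\theta$ may depend on the whole training history.

\subsection{The linear recursion}

For $S\in\cH_q$ we have $\ip{S}{\xi^{\otimes q}}=\ip{S}{\He_q(\xi)}$. Orthogonality of Hermite polynomials therefore gives
\begin{equation}\label{eq:orth}
\E\ip{S}{\xi^{\otimes q}}\ip{S'}{\xi^{\otimes q'}}=
\begin{cases}q!\,\ip S{S'},&q=q',\\0,&q\ne q',\end{cases}
\qquad S\in\cH_q,\ S'\in\cH_{q'}.
\end{equation}
Put $\psi(\xi)=\Pi\xi^{\otimes(k-1)}/\sqrt{(k-1)!}$, so that $\E\psi\psi^\top$ is the identity of $\cH_{k-1}$. We identify $Z\in\cH_k$ with its unfolding, the matrix $\cH_{k-1}\to\R^d$ given by $\ip{v}{Zb}=\ip{Z}{v\otimes b}$. Then $\nabla\phi_Z(w)=Z\psi(w)$.

\begin{lemma}\label{lem:unfold}
If $Z,Z'\in\cH_k$ and $\|\theta\|,\|\theta'\|\le\delta\le1$, then
\[
\big\|\E_\xi\big[\phi_{Z'}(\xi+\theta')\nabla\phi_Z(\xi+\theta)\big]-ZZ'^\top\theta'\big\|\le C\|Z\|\|Z'\|\delta^3 .
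\]
\end{lemma}

\begin{proof}
The part of $\phi_{Z'}(\xi+\theta')$ of degree $q$ in $\theta'$ is harmonic and homogeneous of degree $k-q$ in $\xi$. By \eqref{eq:orth}, it pairs only with the part of $\nabla\phi_Z(\xi+\theta)$ of degree $q-1$ in $\theta$. The term $q=0$ vanishes. The term $q=1$ is $\E[\ip{\theta'}{Z'\psi}Z\psi]=ZZ'^\top\theta'$. Each later term has norm at most $C\|Z\|\|Z'\|\delta^{2q-1}$.
\end{proof}

Let $Z_t$ be the average of $\tilde yH(x)$ over batch $t$, and let $\rho=m^{-1/4}$. Define arrays $u^t$, $b^t$ and $e^t$ by $w_j^t=\xi_j+\rho u_j^t$ and
\begin{equation}\label{eq:lin}
u^{t+1}=u^t+\eta_t(Z_tb^t+e^t),\qquad b^{t+1}=b^t+\eta_tZ_t^\top Pu^t,\qquad
b^0=\sqrt m\,P[a_j^0\psi(\xi_j)].
\end{equation}
Call a batch \emph{regular} if all its samples satisfy $|\tilde y|\le d^k$ and $\|x\|\le d$. In that case $\|Z_t\|\le d^{2k}$. In a run with at most $d^k$ samples, all batches are regular w.h.p.

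\begin{proposition}\label{prop:lin}
Let $\Theta_t=1+\sum_{s<t}\eta_s$ and $M_t=\max_{s\le t}\|u^s\|_\sigma$. There is $C_0=C_0(k)$ with the following property on $\cE$. We have $\|b^0\|_\sigma\le d^{C_0}$, and if batches $0,\dots,t$ are regular and $d^{C_0}\rho(\Theta_t+M_t)\le1$, then
\[
\|e^t\|_\sigma\le d^{C_0}\,\Theta_t(1+M_t)\big(\rho\Theta_t+\rho^2M_t^2\big).
\]
\end{proposition}

The proof is in Section~\ref{app:lin}.

\section{Variance Reduction}\label{sec:var}

We now compare signal and noise in \eqref{eq:lin}. Since $H(x)=\Pi\,\He_k(x)$, the mean of $Z_t$ is $\bar Z=\Pi T$.

\begin{lemma}\label{lem:trace}
If a symmetric tensor $S$ of order $k$ is supported on a subspace of dimension at most $p$, then $\|S-\Pi S\|\le Cd^{-1/2}\|S\|$.
\end{lemma}

\begin{proof}
Identify symmetric tensors with homogeneous polynomials, and within this proof multiply the inner product in degree $q$ by $q!$. Multiplication by $\omega=\sum_iw_i^2$ is then adjoint to the Laplacian $\Delta$, so $S-\Pi S=\omega F$ for some $F$. From $\Delta(\omega F)=(2d+4k-8)F+\omega\Delta F$ we get $\|\omega F\|^2\ge2d\|F\|^2$. Thus
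$\|\omega F\|^2=\ip{S}{\omega F}=\ip{\Delta S}{F}\le\|\Delta S\|\|\omega F\|/\sqrt{2d}$.
Finally $\|\Delta S\|\le C\|S\|$, because $S$ involves at most $p$ variables.
\end{proof}

Consequently $\|\pi_\perp\bar Z\|=O(d^{-1/2})$, and $\lambda=\|\bar Z\|_\op$ tends to a constant $\lambda_0>0$. The reflection $\pi_V-\pi_\perp$ fixes $T$ and hence $\Pi T$. So $G=\bar Z\bar Z^\top$ commutes with $\pi_V$, and its eigenvalues on $V$ lie in $[c,C]$.

\begin{lemma}\label{lem:noise}
For fixed $v\in\R^d$ and $b\in\cH_{k-1}$, we have $\E\ip{v}{(Z_t-\bar Z)b}^2\le C\|v\|^2\|b\|^2/B_t$.
\end{lemma}

\begin{proof}
The polynomial $F=\ip{H(x)}{v\otimes b}$ has degree $k$, and $\E F^2\le k!\|v\|^2\|b\|^2$ by \eqref{eq:orth}. Gaussian hypercontractivity \cite{Janson} gives $(\E F^4)^{1/2}\le3^k\E F^2$. Apply Cauchy--Schwarz to $\E\tilde y^2F^2$ and average over the batch.
\end{proof}

Summing over orthonormal bases shows that noise passes from $b$ to $u$ with variance gain $O(d)$, and from $u$ to $b$ with gain $O(d^{k-1})$. Only the geometric mean of these gains matters, and this is the source of the exponent $k/2$. To see it, let $Q$ project $\cH_{k-1}$ onto the row space of $\bar Z$, and give pairs of arrays $X=(u,b)$ the Hilbert norm
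\[
\|X\|^2=|u|^2+\|Qb\|_\sigma^2+d^{1-k/2}\|(I-Q)b\|_\sigma^2 .
\]
Put $\Lambda_tX=(Z_tb,Z_t^\top Pu)$ and $\Lambda=\E\Lambda_t$.

\begin{proposition}\label{prop:var}
The operator $\Lambda$ is self-adjoint, $\|\Lambda\|_\op\le\lambda$, and $\ip X{\Lambda X}=2\ip{u}{\bar Zb}$. For fixed $X$,
\[
\E\|(\Lambda_t-\Lambda)X\|^2\le Cd^{k/2}\|X\|^2/B_t .
\]
\end{proposition}

\begin{proof}
Since $A_\sigma P=I$, we have $\ip{X'}{\Lambda X}=\ip{u'}{\bar Zb}+\ip{u}{\bar Zb'}$. Together with $|\bar Zb|\le\lambda\|Qb\|_\sigma$, this proves the first three claims. Now apply Lemma~\ref{lem:noise} to the entries of the arrays $b$ and $P^{1/2}u$. As $Q$ has rank at most $d$ and $\dim\cH_{k-1}\le d^{k-1}$, the variance is at most
$CB_t^{-1}\big(d|b|^2+(d+d^{1-k/2}d^{k-1})|u|^2\big)$.
It remains to note that $|b|^2\le d^{k/2-1}\|X\|^2$.
\end{proof}

\section{Sample Complexity Analysis}\label{sec:main}

The three theorems of this section are proved in the appendix.

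\subsection{Training with batch size one}

\begin{theorem}\label{thm:online}
Under Assumption~\ref{ass} there are constants $C_1,C_2$, depending only on $k$ and the law of $(z,\tilde y)$, with the following property. Let $m\ge d^{C_2}$, $\sigma\ge m^2/d^2$, and
\[
B=\lceil d^{k/2}\log^3d\rceil,\qquad L=\lceil C_1\log d\rceil,\qquad n=2LB .
\]
Run Algorithm~\ref{alg} with $B_t=1$ and $\eta_t=1/B$ for $t<n$. Then take one step with $B_n=B$ and any $\eta_n\ge\sqrt m$. This uses $O(d^{k/2}\log^4d)$ samples, and in probability
\[
\frac{\|(W^n-W^0)\pi_\perp\|}{\|W^n-W^0\|}\to0,\qquad
\frac{\|W^{n+1}\pi_\perp\|}{\|W^{n+1}\|}\to0 .
\]
\end{theorem}

\begin{remark}
The least $k\ge1$ with $\E[\He_k(z)\mid y]\ne0$ is called the generative exponent. For this $k$, some bounded function $\varphi$ makes $T\ne0$ under the loss $-\varphi(y)f$. So Theorem~\ref{thm:online} applies to every model of generative exponent $k\ge3$. Its exponent $k/2$ then matches the low-degree lower bounds of \cite{DPLB,DLB}, which are evidence that no polynomial-time method does better.
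\end{remark}

\subsection{Recovering the whole subspace}

Theorem~\ref{thm:online} puts the weights inside $V$, but they need not span it. A few long steps give neurons at distant positions on the cycle different directions in $V$.

\begin{theorem}\label{thm:span}
Let Assumption~\ref{ass} hold, fix $\varepsilon\in(0,\frac12)$, and put $N=\lceil1/\varepsilon\rceil$ and $K=\binom{r+k-1}{k}$. There is a constant $C_3$ with the following property. Let $m\ge d^{C_3}$ be a multiple of $K$ and let $\sigma=m^2$. Run Algorithm~\ref{alg} for $2N+1$ steps with
\[
B_t=\lceil d^{k/2+\varepsilon}\rceil,\qquad \eta_t=m^{1/(8N)} .
\]
Let $W_J$ consist of the final weights of the neurons in $J=\{m/K,2m/K,\dots,m\}$.
\begin{enumerate}
\item[(a)] If $s_r$ is the $r$-th largest singular value of $W_J$, then $\|W_J\pi_\perp\|/s_r\to0$ in probability. Hence the span of the top $r$ right singular vectors of $W_J$ converges to $V$.
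\item[(b)] Let $\hat f$ be the least squares fit of $\tilde y$ by these $K$ neurons on $d$ fresh samples. Then $\E_x\big(\hat f(x)-\ip{T}{\He_k(x)}/k!\big)^2\to0$ in probability.
\end{enumerate}
\end{theorem}

In particular, under the square loss the excess test error tends to zero whenever $\E[y\mid z]$ is a nonzero combination of Hermite polynomials of total degree $k$, such as $z_1\cdots z_k$.

\subsection{Training without smoothing}

\begin{theorem}\label{thm:lower}
Let $p\ge k\ge3$ and $y\in\{-1,1\}$, and suppose that $g(z)=\E[y\mid z]$ is odd in each of $z_1,\dots,z_k$. Run Algorithm~\ref{alg} with $\sigma=0$, the linear loss, and width at most a fixed power of $d$. Use any step sizes, possibly depending on past iterates, and any prescribed batch sizes with total $n\le d^{k-1}/\log^{4k}d$. Then w.h.p.
\[
\|U^\top w_j^t\|\le\frac{\log d}{\sqrt d}\,\|w_j^t\|\qquad\text{for all $j$ and $t$.}
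\]
The same holds if $h$ is replaced at each step by any function, differentiable in $w$, that satisfies $h(Ow,Ox)=h(w,x)$ for all orthogonal $O$, and if the weights are renormalized between steps.
\end{theorem}

The last sentence covers spherical SGD on the smoothed loss of \cite{DNGL}.

\section{Discussion and Conclusion}\label{sec:disc}

\subsection{Connection to landscape smoothing}

In \cite{LSGD} the implicit form of the method is related to a Hamilton--Jacobi equation that makes the loss more convex. Lemma~\ref{lem:avg} gives a counterpart for the explicit method: smoothing over the neuron index becomes Gaussian smoothing in weight space. This alone would not help, because Gaussian smoothing leaves a harmonic polynomial unchanged. But once the output layer is trained, the function being smoothed is in effect $\frac12\phi_{\bar Z}^2$. That function vanishes to order $2k$ at the origin. By Lemma~\ref{lem:unfold}, its Gaussian average has Hessian $\bar Z\bar Z^\top$ there, which is positive definite on $V$.

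\subsection{Conclusion}

For Gaussian parities, harmonic neurons and the linear loss, Laplacian smoothing lowers the number of samples that a wide network needs to align from about $d^{k-1}$ or more to about $d^{k/2}$. The upper bounds extend to every nonzero Hermite tensor of order $k\ge3$ and to the usual smooth losses.

Several restrictions remain. The activation is matched to $k$, and the exponents in the width are large. In both upper bounds the weights move little before the last step, and we do not analyze training beyond it. Only the span of $T$ is recovered, which may be smaller than the range of $U$. The lower bound uses the linear loss, under which unsmoothed neurons do not interact, and it does not limit what a separate spectral method could extract from their weights. A natural next question is the exponent that LSSGD attains with ReLU neurons.

\section{Appendix}\label{sec:app}

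\subsection{Proof of Proposition~\ref{prop:lin}}\label{app:lin}

The exponents $C$ below depend only on $k$, and $C_0$ is chosen larger than all of them. The bound on $b^0$ follows from Proposition~\ref{prop:sob} and Lemma~\ref{lem:avg}.

Let $f_s$ be the network at time $s$. Let $\hat Z_s$ be the average of $-\partial_f\ell(f_s(x),y)H(x)$ over batch $s$, and put $\theta^s=\rho u^s$. The algorithm reads
\begin{equation}\label{eq:exact}
a_j^t=a_j^0+\rho\sum_{s<t}\eta_s\phi_{\hat Z_s}(\xi_j+\theta_j^s),\qquad
Z_tb^t+e^t=\rho^{-2}P\big[a_j^t\nabla\phi_{\hat Z_t}(\xi_j+\theta_j^t)\big].
\end{equation}
By Proposition~\ref{prop:sob}, $\BV(\theta^s)\le3d\rho M_t\le1$ for $s\le t$.

We first show by induction on $s\le t$ that
\begin{equation}\label{eq:Zhat}
\|\hat Z_s-Z_s\|\le d^C\rho\Theta_t\le1 .
\end{equation}
The induction uses only the bound $\|\hat Z_{s'}\|\le d^{2k}+1$ for $s'<s$, so $C$ does not grow with $s$. Let $\|x\|\le d$. By Lemma~\ref{lem:avg}, the weights $a_j^0$ contribute at most $d^Cm^{-1/2}$ to $f_s(x)$. On $\cE$ we have $m^{-1}\sum_j(1+\|\xi_j\|)^{2k}\le d^C$, so the increments $a_j^s-a_j^0$ contribute at most $d^C\rho\Theta_t$. Since $\partial_f\ell$ is Lipschitz, \eqref{eq:Zhat} follows.

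Now substitute the first formula of \eqref{eq:exact} into the second. All errors below are in the norm $\|\cdot\|_\sigma$. By Lemma~\ref{lem:avg} and Proposition~\ref{prop:sob}, the term containing $a^0$ is
\[
\rho^{-2}P\big[a_j^0\nabla\phi_{\hat Z_t}(\xi_j+\theta_j^t)\big]=\hat Z_tb^0+O(d^C\rho M_t).
\]
For each $s<t$, the same two results let us replace $\xi_j$ by an expectation over $\xi$, at a cost $d^Cm^{-1/2}=d^C\rho^2$. Lemma~\ref{lem:unfold} and the bound $\|Pg\|_\sigma\le|g|$ then give
\[
\rho^{-1}P\big[\phi_{\hat Z_s}(\xi_j+\theta_j^s)\nabla\phi_{\hat Z_t}(\xi_j+\theta_j^t)\big]
=\hat Z_t\hat Z_s^\top Pu^s+O\big(d^C(\rho+\rho^2M_t^3)\big).
\]
Multiply by $\eta_s$ and sum. The main terms add up to $\hat Z_t(b^0+\sum_{s<t}\eta_s\hat Z_s^\top Pu^s)$. By \eqref{eq:Zhat}, this differs from $Z_tb^t$ by at most $d^C\rho\Theta_t(1+\Theta_tM_t)$. Adding the errors proves the proposition. \qed

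\subsection{Proof of Theorem~\ref{thm:online}}

Write $\eta=1/B$ and $\Gamma_{t,s}=(I+\eta\Lambda_{t-1})\cdots(I+\eta\Lambda_s)$ for $s\le t\le n$. By Proposition~\ref{prop:var}, each factor multiplies the mean square norm by at most $(1+\eta\lambda)^2+C\eta^2d^{k/2}\le e^{C\eta}$. So if $X$ is independent of batches $s,\dots,t-1$, then
\begin{equation}\label{eq:prop}
\E\|\Gamma_{t,s}X\|^2\le e^{C\eta(t-s)}\E\|X\|^2 .
\end{equation}
Let $\cR(X)=\ip X{\Lambda X}/\|X\|^2$.

\begin{lemma}\label{lem:orbit}
Let $X_0\ne0$ be independent of the samples, and put $X_i=\Gamma_{iB,0}X_0$. Then w.h.p., uniformly over $0\le i<i'\le2L$,
\begin{gather}
\|X_{i+1}-e^\Lambda X_i\|=o(1)\|X_i\|,\qquad \cR(X_{i'})\ge\cR(X_i)-o(1),\label{eq:orb1}\\
\cR(X_i)-o(1)\le\log\frac{\|X_{i+1}\|}{\|X_i\|}\le\cR(X_{i+1})+o(1).\label{eq:orb2}
\end{gather}
\end{lemma}

\begin{proof}
We have
\[
X_{i+1}-(I+\eta\Lambda)^BX_i=\eta\sum_{t=iB}^{(i+1)B-1}(I+\eta\Lambda)^{(i+1)B-1-t}(\Lambda_t-\Lambda)\Gamma_{t,iB}X_i .
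\]
The summands are martingale differences. By Proposition~\ref{prop:var} and \eqref{eq:prop}, the conditional mean square of the right side is at most $C\eta d^{k/2}\|X_i\|^2$. Also $\|(I+\eta\Lambda)^B-e^\Lambda\|_\op=O(\eta)$. Hence the relative errors $\epsilon_i=\|X_{i+1}-e^\Lambda X_i\|/\|X_i\|$, taken to be zero if $X_i=0$, satisfy $\E\epsilon_i\le C\log^{-3/2}d$. By Markov's inequality, $\sum_{i<2L}\epsilon_i\le\log^{-1/4}d$ w.h.p. In particular no $X_i$ vanishes.

Since $\Lambda$ is self-adjoint, $\tau\mapsto\log\|e^{\tau\Lambda}X\|$ is convex, with derivative $\cR(e^{\tau\Lambda}X)$. Therefore
\[
\cR(X_i)\le\log\frac{\|e^\Lambda X_i\|}{\|X_i\|}\le\cR(e^\Lambda X_i).
\]
As $\Lambda$ is bounded, replacing $e^\Lambda X_i$ by $X_{i+1}$ changes its log norm and its value of $\cR$ by $O(\epsilon_i)$. This gives \eqref{eq:orb2}, and summing over $i$ gives the rest of \eqref{eq:orb1}.
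\end{proof}

\paragraph{Step 1: growth from the random initialization.}
Put $\mu=\frac14\lambda_0\tanh(2\lambda_0)$ and $C_1=(C_0+1)/\mu$. Let $v_*$ and $b_*$ be top unit singular vectors with $\bar Zb_*=\lambda v_*$, viewed as constant arrays. For $X'_0=(0,b_*)$ we have $e^\Lambda X_0'=(v_*\sinh\lambda,\,b_*\cosh\lambda)$, where $\cR$ equals $\lambda\tanh(2\lambda)=4\mu+o(1)$. By Lemma~\ref{lem:orbit}, $\|X_L'\|\ge e^{3\mu L}$ w.h.p.

From now on let $X_0=(0,b^0)$. Averaging over the neurons is an orthogonal projection that commutes with every $\Lambda_t$. The average of $b^0$ is $m^{-1/2}\sum_ja_j^0\psi(\xi_j)$. Given the $\xi_j$ and the samples, it is centered Gaussian with covariance $m^{-1}\sum_j\psi(\xi_j)\psi(\xi_j)^\top$. For large $C_2$ this covariance is at least $\frac12I$ w.h.p., by Chebyshev's inequality. The component of $X_L$ along the constant pair $X_L'$ is then Gaussian with variance at least $\frac12\|X_L'\|^2$. So w.h.p.
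\[
\|X_L\|\ge e^{3\mu L}/d\ge e^{2\mu L}d^{C_0}\ge e^{2\mu L}\|X_0\| .
\]
Some $i<L$ therefore has $\log(\|X_{i+1}\|/\|X_i\|)\ge2\mu$. By Lemma~\ref{lem:orbit},
\begin{equation}\label{eq:grow}
\|X_{i+1}\|\ge e^\mu\|X_i\|\quad(L\le i<2L),\qquad \cR(X_{2L})\ge\mu,\qquad\|X_{2L}\|\ge1 .
\end{equation}

\paragraph{Step 2: growth forces alignment.}
Write $X_{2L}=(u,b)$. We have $2\ip u{\bar Zb}\ge\mu\|X_{2L}\|^2$, while $|u|\le\|X_{2L}\|$ and $|\bar Zb|\le\lambda\|X_{2L}\|$. Using also $\|\pi_\perp\bar Z\|=O(d^{-1/2})$, we obtain
\begin{equation}\label{eq:align}
|u|\ge c\|X_{2L}\|,\qquad|\bar Zb|\ge c\|X_{2L}\|,\qquad|\pi_\perp\bar Zb|\le Cd^{-1/2}\|X_{2L}\| .
\end{equation}
Let $\mathcal P$ send a pair to $\pi_\perp$ of its first array. Then $\|\mathcal P\Lambda\|_\op=o(1)$, and so $\|\mathcal P(e^\Lambda-I)\|_\op=o(1)$. By \eqref{eq:orb1}, $|\mathcal PX_{i+1}|\le|\mathcal PX_i|+o(1)\|X_i\|$. Summing from $i=L$ and using \eqref{eq:grow} gives
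\begin{equation}\label{eq:perp}
|\pi_\perp u|\le\big(e^{-\mu L}+o(1)\big)\|X_{2L}\| .
\end{equation}

\paragraph{Step 3: comparison with LSSGD.}
The exponents $C$ may now depend on $C_1$, and we choose $C_2$ last. Let $\tau$ be the first $t\le n$ at which batch $t$ is not regular or $M_t>\rho^{-1/4}$, with $\tau=\infty$ if there is none. Let $\tilde e^t$ equal $e^t$ on $\cE\cap\{t<\tau\}$ and zero elsewhere. It is determined by the initialization and batches $0,\dots,t$. Since $\Theta_t\le1+2L$, Proposition~\ref{prop:lin} gives $\|\tilde e^t\|_\sigma\le d^C\rho^{3/4}$. On $\cE$, for $t\le\min(\tau,n)$,
\[
(u^t,b^t)=\Gamma_{t,0}X_0+Y^t,\qquad Y^t=\eta\sum_{s<t}\Gamma_{t,s+1}(\tilde e^s,0).
\]
By \eqref{eq:prop} and Minkowski's inequality, $\E\|Y^t\|^2\le d^C\rho^{3/2}$ and $\E[\mathbf 1_\cE\|\Gamma_{t,0}X_0\|^2]\le d^C$. A union bound shows that w.h.p.\ $\|Y^t\|\le\rho^{1/2}$ and $\|\Gamma_{t,0}X_0\|\le d^C$ for all $t\le n$.

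On these events $\|b^t\|_\sigma\le d^C$ for $t\le\min(\tau,n)$. Summing the first equation of \eqref{eq:lin} gives $M_t\le d^C<\rho^{-1/4}$ for the same $t$. All batches are regular w.h.p., so $\tau=\infty$ w.h.p. Thus $(u^n,b^n)$ is within $\rho^{1/2}$ of $X_{2L}$. Since $W^n-W^0=\rho u^n$, the first claim follows from \eqref{eq:grow}--\eqref{eq:perp}.

\paragraph{Step 4: the last step.}
We have $W^{n+1}/(\rho\eta_n)=W^n/(\rho\eta_n)+Z_nb^n+e^n$. Here $|W^n|=O_P(\sqrt d)$ and $\rho\eta_n\ge m^{1/4}$. By Step 3, $|e^n|+|Z_n(b^n-b)|=o_P(1)$. Batch $n$ is independent of $X_{2L}$, so Proposition~\ref{prop:var} gives $|(Z_n-\bar Z)b|=O_P(\log^{-3/2}d)\|X_{2L}\|$. Hence
$W^{n+1}/(\rho\eta_n)=\bar Zb+o_P(\|X_{2L}\|)$,
and \eqref{eq:align} proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:span}}

Write $B$ and $\eta$ for the batch size and step size. Then $\rho=\eta^{-2N}$ and $N\ge3$. Constants may now depend on $\varepsilon$.

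\paragraph{Step 1: the leading power of the step size.}
Set $\bar u^0=0$, $\bar b^0=b^0$, $\bar u^{t+1}=Z_t\bar b^t$ and $\bar b^{t+1}=Z_t^\top P\bar u^t$. Note that $\bar u^t=0$ for even $t$. On $\cE$, with all batches regular, we claim that
\begin{equation}\label{eq:lead}
\|u^t-\eta^t\bar u^t\|_\sigma+\|b^t-\eta^t\bar b^t\|_\sigma\le d^C\eta^{t-1},\qquad t\le2N+1 .
\end{equation}
Suppose this holds up to some $t\le2N$. Because $\bar u^{2N}=0$, we have $M_t\le d^C\eta^{\min(t,2N-1)}$, and so $\rho M_t\le d^C/\eta$. Also $\Theta_t\le C\eta$ and $\rho\Theta_t\le C\eta^{-2}$. For large $C_3$, Proposition~\ref{prop:lin} applies and gives $\|e^t\|_\sigma\le d^C\eta^{t-1}$. Then \eqref{eq:lin} gives \eqref{eq:lead} at $t+1$. The exponent $C$ increases only $2N+1$ times.

It follows that w.h.p., for $j\in J$,
\begin{equation}\label{eq:final}
w_j^{2N+1}/\eta=F_N(P^Nb^0)_j+o(1),\qquad F_0=Z_0,\quad F_i=Z_{2i}Z_{2i-1}^\top F_{i-1}.
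\end{equation}

\paragraph{Step 2: the first batch.}
Let $\nu^2=d^{k-1}/B$, which tends to infinity. Lemma~\ref{lem:noise} gives $\|F_0\|=O_P(\sqrt d\,\nu)$ and $\|\pi_VF_0\|=O_P(\nu)$. We show that w.h.p.\ $\pi_VF_0$ has $r$ singular values of size at least $c\nu$. Since $\|\bar Z\|=o(\nu)$, we may replace $F_0$ by $B^{-1}\sum_iY_i$, where $Y_i=\tilde y_iH(x_i)-\bar Z$.

For fixed unit vectors $v,v'\in V$, independence and two uses of Lemma~\ref{lem:noise} give
\[
\E\Big(B^{-2}\sum_{i\ne i'}\ip{Y_i^\top v}{Y_{i'}^\top v'}\Big)^2\le CB^{-2}\,\E\|Y_1^\top v'\|^2\le CB^{-2}d^{k-1}=o(\nu^4).
\]
It remains to bound the diagonal terms below. By rotational symmetry, $\hat x=x/\|x\|$ is an eigenvector of $H(x)H(x)^\top$. Its eigenvalue is at least $\ip{H(x)}{\hat x^{\otimes k}}^2$, which is at least $\frac12\|x\|^{2k}$ by Lemma~\ref{lem:trace}. Hence
\[
Y_iY_i^\top\succeq\tfrac14\tilde y_i^2\|x_i\|^{2k-2}x_ix_i^\top-G .
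\]
W.h.p.\ all $\|x_i\|^2\ge d/2$. By the law of large numbers, the restriction of $B^{-1}\sum_i\tilde y_i^2x_ix_i^\top$ to $V$ converges to its mean. That mean is positive definite, because $\tilde y$ is not almost surely zero and hyperplanes have Gaussian measure zero. So $B^{-2}\sum_iY_iY_i^\top\succeq c\nu^2I$ as a quadratic form on $V$, as required.

\paragraph{Step 3: the power iteration.}
Write $Z_{2i}Z_{2i-1}^\top-G=(Z_{2i}-\bar Z)Z_{2i-1}^\top+\bar Z(Z_{2i-1}-\bar Z)^\top$. For unit vectors $v,v'$, Lemma~\ref{lem:noise} gives
\[
\E\ip{v}{(Z_{2i}Z_{2i-1}^\top-G)v'}^2\le C(1+\nu^2)/B\le Cd^{-1-2\varepsilon}.
\]
Apply this to the columns of $F_{i-1}$, which are independent of the two new batches, and sum over an orthonormal basis of $V$ or of $V^\perp$. Since $G$ commutes with $\pi_V$ and $\|\pi_\perp G\|_\op=O(d^{-1/2})$,
\[
\pi_VF_i=G\pi_VF_{i-1}+O_P(d^{-1/2-\varepsilon})\|F_{i-1}\|,\qquad
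\|\pi_\perp F_i\|=O_P(d^{-\varepsilon})\|F_{i-1}\| .
\]
By induction, $\|F_i\|=O_P(\nu(1+d^{1/2-i\varepsilon}))$. As $N\varepsilon\ge1$, we conclude that
\begin{equation}\label{eq:FN}
\pi_VF_N=G^N\pi_VF_0+o_P(\nu),\qquad\|\pi_\perp F_N\|=o_P(\nu).
\end{equation}

\paragraph{Step 4: the neurons are in general position.}
Given the $\xi_i$ and the samples, $((P^Nb^0)_j)_{j\in J}$ is a centered Gaussian vector with covariance blocks
\[
m\sum_i(P^{N+1})_{ji}(P^{N+1})_{j'i}\,\psi(\xi_i)\psi(\xi_i)^\top .
\]
For $\sigma=m^2$ we have $\sum_qp_q\le1+2\sum_{q\ge1}(16q^2)^{-1}\le2$, so the entries of $P^{N+1}$ are at most $2/m$ in absolute value. The covariance is therefore within $O_P(d^C/\sqrt m)$ of its mean $\Sigma\otimes I$, where $\Sigma_{jj'}=m(P^{2N+2})_{jj'}$. The $K\times K$ matrix $\Sigma$ is circulant, with eigenvalues
\[
K\sum_{q\equiv l\ (\mathrm{mod}\ K)}p_q^{2N+2}\in\big[K(1+4\pi^2K^2)^{-2N-2},\,2K\big],\qquad0\le l<K .
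\]
Combine this with Step 2, \eqref{eq:final} and \eqref{eq:FN}. We get
\[
w_j^{2N+1}/(\eta\nu)=v_j+o_P(1),\qquad v_j=\nu^{-1}\pi_VF_N(P^Nb^0)_j=O_P(1),
\]
where w.h.p.\ $(v_j)_{j\in J}$ has a conditional Gaussian density on $V^K$ bounded by a constant.

The symmetric tensors of order $k$ over $V$ form a space of dimension $K$, spanned by $k$-th powers. So the determinant of $(v_j^{\otimes k})_{j\in J}$ in this space is a nonzero polynomial, and its zero set has Lebesgue measure zero. By tightness and the density bound, its reciprocal is $O_P(1)$. Thus the $v_j^{\otimes k}$ form a basis whose Gram matrix and inverse Gram matrix are $O_P(1)$. Testing against $v^{\otimes k}$ shows that $\min_{v\in V,\|v\|=1}\sum_j\ip{v}{v_j}^2$ is bounded away from zero in probability. This proves (a).

For (b), rescaling the neurons does not change $\hat f$. After rescaling, Lemma~\ref{lem:trace} shows that they equal $\ip{v_j^{\otimes k}}{\He_k(x)}$ up to $o_P(1)$ in $L^2$. So their span comes within $o_P(1)$ of $\ip T{\He_k(x)}/k!$, the degree $k$ Hermite component of $\tilde y$. The span consists of polynomials of pure Hermite degree $k$, so the projection of $\tilde y$ onto it is also within $o_P(1)$ of that component. Finally, the $K$ features have $L^4$ norms and inverse Gram matrix of size $O_P(1)$, and $\tilde y\in L^4$. By Chebyshev's inequality the empirical normal equations converge to the population ones. This proves (b). \qed

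\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a unit vector $\hat w$ and put $\alpha=U^\top\hat w$. Decompose a sample as $x=s\hat w+R\omega$, where $R\ge0$ and $\omega$ is a unit vector orthogonal to $\hat w$. Call the sample \emph{typical} if $|s|\le\log d$ and $\frac12\le R/\sqrt d\le2$. This fails with probability at most $e^{-c\log^2d}$.

\begin{lemma}\label{lem:cond}
Let $\|\alpha\|\le d^{-1/2}\log d$, and condition on $(y,s,R)$ for a typical sample. Then $\omega$ has density at most $4$ with respect to the uniform law, and its mean has norm at most $\delta/\sqrt d$, where $\delta=C(d^{-1/2}\log^2d)^{k-1}$.
\end{lemma}

\begin{proof}
Let $\E_0$ denote expectation over uniform $\omega$, with $s$ and $R$ fixed. The conditional density is $(1+yg(z))/(1+y\E_0g(z))$. Write $U-\hat w\alpha^\top=U'(I-\alpha\alpha^\top)^{1/2}$, where $U'$ has orthonormal columns orthogonal to $\hat w$. With $\zeta=\sqrt d\,U'^\top\omega$,
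\[
z=s\alpha+\frac{R}{\sqrt d}(I-\alpha\alpha^\top)^{1/2}\zeta .
\]
Under $\E_0$, the density of $\zeta$ is proportional to $(1-\|\zeta\|^2/d)_+^{(d-p-3)/2}$. It and its derivatives up to order $k$ are bounded by $Ce^{-\|\zeta\|^2/4}$.

Regard $\E_0g(z)$ and $\E_0[g(z)\zeta_i]$ as functions of $\alpha$ on the ball $\|\alpha\|\le\frac12$, and write them as integrals over $z$. Derivatives in $\alpha$ then do not fall on $g$. At fixed $z$, each derivative of $\zeta$ in $\alpha$ of order at most $k$ is $O(|s|+\|\zeta\|)$. Since $|g|\le1$, these functions have derivatives of order $k-1$ bounded by $C\log^{k-1}d$.

Flipping the sign of $\alpha_l$ has the same effect on the law of $(z,\zeta)$ as flipping $z_l$ and $\zeta_l$. So each of these functions is odd in at least $k-1$ of the variables $\alpha_1,\dots,\alpha_k$. Integrating the mixed derivative in those variables bounds it by $C(\|\alpha\|\log d)^{k-1}$. This gives the density bound and the bound on the mean of $U'^\top\omega$. The other components of $\omega$ have mean zero by symmetry.
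\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $d$ we have $n\delta^2\le1$. Follow one neuron. Let $\hat w^t$ be its direction, keeping the previous direction if its weight vanishes, and put $o_t=\sqrt d\,U^\top\hat w^t$. Decompose the samples of batch $t$ relative to $\hat w^t$. By rotation invariance of $h$ and linearity of the loss, the new weight before any renormalization is
\[
\gamma_0\hat w^t+S,\qquad S=\sum_{i=1}^{B_t}\gamma_i\omega_i,
\]
where the coefficients are determined by the past and by the triples $(y_i,s_i,R_i)$. Condition on these, and suppose that $\|o_t\|\le\log d$ and that the batch is typical. If $\gamma_i=0$ for all $i\ge1$, then $\|o_{t+1}\|=\|o_t\|$. Otherwise rescale so that $\sum_{i\ge1}\gamma_i^2=1$. The $\omega_i$ are conditionally independent. By the density bound, each $\omega_i-\E\omega_i$ is sub-Gaussian in every direction with variance proxy $C/d$.

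\paragraph{Step 1: the noise is long.}
The partial sums $S_l$ of $S$ satisfy
\[
\|S_l\|^2=\sum_{i=1}^l\gamma_i^2+2\sum_{i=1}^l\gamma_i\ip{\omega_i}{S_{i-1}} .
\]
Insert the factors $\mathbf 1\{\|S_{i-1}\|\le2\}$ in the last sum. Its predictable part is then at most $4\sqrt{B_t}\,\delta/\sqrt d=o(1)$. Its martingale part has total variance proxy $C/d$, so it stays in $[-\frac14,\frac14]$ except with probability $2e^{-cd}$. On that event, induction on $l$ shows that every inserted factor equals one, and so $\|S\|\ge\frac12$.

\paragraph{Step 2: a one-step bound.}
Choose $\vartheta$ with $(\cos\vartheta,\sin\vartheta)$ proportional to $(\gamma_0,\frac12)$. Write $2\sqrt d\,U^\top S=\bar\chi+\chi$, where $\bar\chi$ is the conditional mean. Lemma~\ref{lem:cond} gives $\|\bar\chi\|^2\le4B_t\delta^2$. Moreover $\E e^{\ip v\chi}\le e^{\|v\|^2/(8\kappa)}$ for all $v$, where $\kappa>0$ is a sufficiently small constant. Since $S\perp\hat w^t$, on the event $\|S\|\ge\frac12$ we have
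\[
\|o_{t+1}\|\le\|v+\chi\sin\vartheta\|,\qquad v=o_t\cos\vartheta+\bar\chi\sin\vartheta .
\]
Let $\Psi(v)=e^{\kappa\|v\|^2}$ and $q=\sin^2\vartheta$. Use the identity $\Psi(v)=\E e^{\sqrt{2\kappa}\ip{\zeta}{v}}$, where now $\zeta\sim N(0,I_p)$, and integrate first over $\chi$. This gives
\[
\E\Psi(v+\chi\sin\vartheta)\le(1-q/2)^{-p/2}\exp\frac{\kappa\|v\|^2}{1-q/2}.
\]
By Cauchy--Schwarz, $\|v\|^2\le(1-3q/4)(\|o_t\|^2+4\|\bar\chi\|^2)$. Also $(1-3q/4)/(1-q/2)\le1-q/4$ and $(1-q/2)^{-p/2}\le e^{pq/2}$. Therefore
\begin{equation}\label{eq:drift}
\E\big[\mathbf 1\{\|S\|\ge\tfrac12\}\Psi(o_{t+1})\big]
\le e^{16\kappa B_t\delta^2}\,\Psi(o_t)^{1-q/4}(e^{2p})^{q/4}
\le e^{16\kappa B_t\delta^2}\big(\Psi(o_t)+e^{2p}\big).
\end{equation}

\paragraph{Step 3: iteration.}
Let $I_t$ indicate that at every time $t'<t$ we had $\|o_{t'}\|\le\log d$, a typical batch, and no failure in Step 1. The initial direction is uniform, so $\E\Psi(o_0)\le C$ for small $\kappa$. There are at most $n$ steps, and $\sum_tB_t\delta^2\le1$. Hence \eqref{eq:drift} gives $\E[I_t\Psi(o_t)]\le Cn$. By Markov's inequality, the probability that $I_t=1$ and $\|o_t\|>\log d$ is at most $Cne^{-\kappa\log^2d}$. Sum over $t$, add the probabilities of an atypical sample and of a failure in Step 1, and take a union bound over the polynomially many neurons. The total tends to zero.
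\end{proof}

\begin{thebibliography}{99}

\bibitem{ABM} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. \emph{COLT}, 2023.

\bibitem{ADGM} A. Anandkumar, Y. Deng, R. Ge and H. Mobahi. Homotopy analysis for tensor PCA. \emph{COLT}, 2017.

\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{BHH} G. Ben Arous, D. Z. Huang and J. Huang. Long random matrices and tensor unfolding. \emph{Ann. Appl. Probab.}, 33, 2023.

\bibitem{BCR} G. Biroli, C. Cammarota and F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances: averaged gradient descent and its application to tensor PCA. \emph{J. Phys. A}, 53, 2020.

\bibitem{Deep} P. Chaudhari, A. Oberman, S. Osher, S. Soatto and G. Carlier. Deep relaxation: partial differential equations for optimizing deep neural networks. \emph{Res. Math. Sci.}, 5, 2018.

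\bibitem{Chen} S. Chen, B. Wu, M. Lu, Z. Yang and T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

\bibitem{DLB} A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint, 2025.

\bibitem{DLS} A. Damian, J. D. Lee and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. \emph{COLT}, 2022.

\bibitem{DNGL} A. Damian, E. Nichani, R. Ge and J. D. Lee. Smoothing the landscape boosts the signal for SGD: optimal sample complexity for learning single index models. arXiv:2305.10633.

\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.

\bibitem{Giant} Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce and L. Stephan. How two-layer neural networks learn, one (giant) step at a time. \emph{J. Mach. Learn. Res.}, 25, 2024.

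\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{JKMS} N. Joshi, H. Koubbi, T. Misiakiewicz and N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.

\bibitem{KOW} L. M. Kreusser, S. J. Osher and B. Wang. A deterministic gradient-based approach to avoid saddle points. arXiv:1901.06827.

\bibitem{Oja} E. Oja. Simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.}, 15, 1982.

\bibitem{LSGD} S. J. Osher, B. Wang, P. Yin, X. Luo, F. Barekat, M. Pham and A. Lin. Laplacian smoothing gradient descent. arXiv:1806.06317.

\bibitem{RM} E. Richard and A. Montanari. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.

\bibitem{DPLS} B. Wang, Q. Gu, M. Boedihardjo, L. Wang, F. Barekat and S. J. Osher. DP-LSSGD: a stochastic optimization method to lift the utility in privacy-preserving ERM. \emph{Mathematical and Scientific Machine Learning}, 2020.

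\end{thebibliography}

\end{document}
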